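# Beyond Strang: Unconditional Stability of Rebalanced Splitting via Spatio-Temporal Gradient Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stiff transport–reaction systems are commonly integrated by alternating between their two parts. Each substep drifts toward its own equilibrium, so Strang splitting settles at the wrong steady state. The rebalanced splitting of Speth, Green, MacNamara and Strang (2013) removes this error with a feedback correction. To our knowledge, its stability for noncommuting operators has remained open. We settle this question by reading the correction as the spatio-temporal gradient tracker of Huang et al. (2025). For any two symmetric positive semidefinite matrices and every stepsize, the method is nonexpansive in an explicit norm. The same holds for componentwise monotone nonlinear reactions of arbitrary stiffness. Convection is covered under a mesh-independent stepsize condition that is sharp up to a constant. We also prove a first-order error bound that is independent of the stiffness of both operators and optimal among linear-span splitting methods. For Lipschitz reactions, the method has second order without any boundary correction.

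*Keywords:* Operator splitting, gradient tracking, unconditional stability, stiff systems.

## 1. Introduction

Reacting flows couple processes that call for different solvers. After discretization in space, they take the form

$$\dot x=T(t,x)+R(t,x),\qquad x(0)=x_0\in\mathbb R^p, \tag{1}$$

where $T$ describes transport and $R$ describes reaction. Strang splitting (Strang, 1968) advances the two parts in turn and treats each solver as a black box. It is stable for every stepsize when both flows are nonexpansive.

Near a steady state, however, $T$ and $R$ can be large and nearly cancel. Splitting destroys this balance, which can cause spurious ignition or extinction (Lu et al., 2017). Speth et al. (2013) restored it by adding a vector to $T$, subtracting it from $R$, and updating it after each step. The resulting method is no longer a composition of nonexpansive flows, and they noted that its stability is harder to analyze. We ask whether their rebalanced scheme is stable for every stepsize when the two operators do not commute.

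### 1.1 Related Work

**Steady-state preserving splitting.** Speth et al. (2013) proposed two corrections. Simple balancing uses the current values of $T$ and $R$, and can be unstable even for scalar equations. Rebalancing uses their averages over the preceding step. Wu et al. (2017) proposed another instantaneous correction with better stability. The stability analyses of these schemes that we know of concern scalar equations or limiting stepsizes. The Peaceman–Rachford and Douglas schemes preserve steady states and have a noncommutative theory (Hundsdorfer and Verwer, 2003; Hansen and Henningsson, 2013). However, they replace the subflows by single Euler steps.

**Order reduction.** Strang splitting loses accuracy for stiff reactions (Verwer and Sportisse, 1998) and for inhomogeneous boundary data. Einkemmer and Ostermann (2015) and Bertoli and Vilmart (2020) recover second order with a correction that satisfies prescribed boundary conditions. Arranz-Simón and Cano (2026) instead modify the linear substep and compute boundary values for it.

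**Gradient tracking.** Local training in federated learning suffers from the same drift, which Scaffold corrects with control variables (Karimireddy et al., 2020). Huang et al. (2025) interpreted Scaffold as gradient tracking along a relay between nodes. Their method, ST-GT, feeds the tracker with time averages recovered from displacements. Its analysis uses a Lyapunov function containing the tracking error. We take this viewpoint from them. Their estimates require each period to be shorter than the inverse Lipschitz constant, which excludes stiff problems. We weight the tracking error as in the analysis of ProxSkip (Mishchenko et al., 2022).

### 1.2 Contributions

- We show that rebalancing is the ST-GT tracker update on two nodes that relay a single state (Proposition 1). This leads to a stability theorem for noncommuting and nonlinear problems (Theorem 1). The new ingredient is a comparison between the time average of a flow and its endpoint that is uniform in the stiffness.
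- We prove a first-order error bound that is independent of both stiff operators (Theorem 2). We also prove a second-order bound that needs no compatibility condition (Theorem 3).
- We show that the stepsize condition for convection and the first-order bound are both sharp up to constants (Propositions 2 and 3).

**Paper organization.** Section 2 states the problem and the method. Section 3 relates the method to ST-GT. Section 4 gives the main results, Section 5 gives worst-case examples, and Section 6 concludes. Appendix A proves the theorems.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. If a matrix $M$ satisfies $\langle Mv,v\rangle\ge0$ for all $v$, we set $|v|_M^2=\langle Mv,v\rangle$. Such a matrix belongs to the class $\mathcal P(\omega)$ if

$$\big\|\tfrac12(M-M^\top)v\big\|^2\le\omega\,|v|_M^2\qquad\text{for all }v.$$

Thus $\mathcal P(0)$ consists of the symmetric positive semidefinite matrices, and $M\in\mathcal P(\omega)$ implies $hM\in\mathcal P(h\omega)$. The letter $C$ denotes absolute constants.

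## 2. Problem Formulation and Rebalanced Splitting

### 2.1 Stiff Transport–Reaction Systems

We consider (1) with

$$T(t,x)=-Ax+b(t),\qquad R(t,x)=-g(t,x)+f(t,x).$$

Here $b$ contains sources and boundary data, $g$ is the stiff part of the reaction, and $f$ is its nonstiff part. The functions $b$, $f$, $g$ and $\partial_xg$ are continuous.

Along the exact solution, define

$$F_T(t)=T(t,x(t)),\qquad F_R(t)=R(t,x(t)),\qquad c^*(t)=\tfrac12\big(F_R(t)-F_T(t)\big).$$

### 2.2 The Rebalanced Splitting Algorithm

Fix a stepsize $h>0$ and let $t_r=rh$. We parametrize the three substeps by one variable $s\in[0,2]$. We call $[0,\frac12]$ and $[\frac32,2]$ the *outer* intervals, and $[\frac12,\frac32]$ the *middle* interval.

> **Algorithm 1 (rebalanced splitting).** Given $x_0$ and $c_0$, repeat for $r=0,1,\dots$
>
> 1. With $v(0)=x_r$ and $\sigma(s)=t_r+sh/2$, solve
> $$v'=\begin{cases}h\,(T(\sigma,v)+c_r)&\text{on the outer intervals},\\ h\,(R(\sigma,v)-c_r)&\text{on the middle interval}.\end{cases}\tag{2}$$
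> 2. Let $D_1,D_2,D_3$ be the increments of $v$ over the three consecutive intervals. Set
> $$x_{r+1}=v(2),\qquad c_{r+1}=c_r+\frac{D_2-D_1-D_3}{2h}.\tag{3}$$

For autonomous problems, this is the method of Speth et al. (2013). The clock $\sigma$ results from treating time as one more balanced variable. Every steady state $x^*$ of an autonomous problem gives a fixed point $(x^*,R(x^*))$.

## 3. Connection to Gradient Tracking

In ST-GT, each node moves along its local field plus a correction. At the end of a period, node $i$ recovers its average direction $z_i$ from its displacement. Its next correction is $\sum_jw_{ij}z_j$ minus the time average of its own field, where the $w_{ij}$ are mixing weights.

Regard $T$ and $R$ as two nodes with corrections $c_r$ and $-c_r$. Let $\bar T$ be the average of $T(\sigma,v)$ over the outer intervals, and let $\bar R$ be the average of $R(\sigma,v)$ over the middle interval.

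**Proposition 1.** *Let $z_T=(D_1+D_3)/h$ and $z_R=D_2/h$. Then*

$$c_{r+1}=\tfrac12(z_T+z_R)-\bar T,\qquad -c_{r+1}=\tfrac12(z_T+z_R)-\bar R.$$

*Moreover, $v^*(s)=x(\sigma(s))$ solves (2) with $c_r$ replaced by $c^*(\sigma(s))$.*

*Proof.* Integrating (2) gives $z_T=\bar T+c_r$ and $z_R=\bar R-c_r$. Hence (3) reads $c_{r+1}=(\bar R-\bar T)/2$, which proves both identities. The last claim follows from

$$(v^*)'=\tfrac h2(F_T+F_R)=h(F_T+c^*)=h(F_R-c^*).\qquad\square$$

**Relay perspective.** The tracker is updated as in ST-GT with $w_{ij}=1/2$. The state is passed from one node to the other instead of being averaged.

**Tracking perspective.** With a perfect tracker, the splitting would be exact. The error is therefore driven by the variation of $F_T$ and $F_R$ in time, and no commutator enters the analysis.

## 4. Convergence Results

### 4.1 Assumptions

**Assumption 1 (Transport).** $A\in\mathcal P(\omega)$ for some $\omega\ge0$.

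**Assumption 2 (Reaction).** The function $f$ is $\ell$-Lipschitz in $x$, and one of the following holds:

- **(a)** $g(t,x)=Bx$ with $B\in\mathcal P(\omega)$;
- **(b)** each component $g_j$ depends only on $(t,x_j)$ and is nondecreasing in $x_j$.

Let $L_g\in[0,\infty]$ be the Lipschitz constant of $g$ in $x$. Both fields are one-sided Lipschitz, so all flows exist forward in time.

Pure diffusion has $\omega=0$. Centered differences for $\nu\,\partial_{\xi}^2-a\,\partial_\xi$ with Dirichlet conditions have $\omega=a^2/\nu$ on every uniform mesh.

### 4.2 Stability

Define the norm

$$\|(e,d)\|_h^2=\|e\|^2+\tfrac h4|e|_A^2+\|d\|^2.$$

For two runs $(x_r,c_r)$ and $(\tilde x_r,\tilde c_r)$ of Algorithm 1, our Lyapunov function is

$$V_r=\big\|\big(x_r-\tilde x_r,\ h(c_r-\tilde c_r)\big)\big\|_h^2.$$

**Theorem 1 (Stability).** *Suppose Assumptions 1 and 2 hold and $h\omega\le1/50$. In particular, $h$ is arbitrary if $\omega=0$.*

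1. *For all $r$, $V_{r+1}\le\exp(12h\ell)\,V_r$. Thus the method is nonexpansive when $\ell=0$.*
2. *Suppose $\ell=0$, $g(t,x)=Bx$ as in (a), and $\langle(A+B)v,v\rangle>0$ for all $v\ne0$. Then the amplification matrix has spectral radius less than one.*
3. *Suppose $\ell=0$ and $|v|_A^2\ge\mu\|v\|^2$ for all $v$, with $\mu>0$. Let $L=\min\{\|A\|,L_g\}$. Then*
$$V_{r+1}\le\frac{V_r}{1+\theta},\qquad\theta=\frac1{12096}\min\Big\{h\mu,\ \frac1{1+hL}\Big\}.$$

*Proof.* See Appendix A.2. $\square$

**Remark 1.** Taking the second run to be a steady state, parts 2 and 3 give convergence to the exact steady state from any $(x_0,c_0)$. If $\omega=0$ and $L\ge\mu$, the choice $h=(\mu L)^{-1/2}$ reaches accuracy $\epsilon$ in $\mathcal O(\sqrt{L/\mu}\,\log(1/\epsilon))$ steps. Only the less stiff operator enters $L$. Mesh-independent conditions like $h\omega\le1/50$ are familiar from implicit–explicit methods (Wang et al., 2015). We have not optimized the constants.

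### 4.3 Accuracy

Fix a final time $t_n=nh$. For $j=1,2$, set

$$\Gamma_j=\int_0^{t_n}\big(\|F_T^{(j)}(t)\|+\|F_R^{(j)}(t)\|\big)\,dt.$$

**Theorem 2 (Two stiff operators).** *Suppose Assumptions 1 and 2 hold, $h\omega\le1/50$, and $F_T,F_R\in C^1$. Then*

$$\|x_n-x(t_n)\|\le\exp(6\ell t_n)\,h\,\big(\|c_0-c^*(0)\|+4\Gamma_1\big).$$

*Proof.* See Appendix A.3. $\square$

**Theorem 3 (No order reduction).** *Suppose in addition that $L_g<\infty$, $F_T,F_R\in C^2$, and $c_0=c^*(0)$. Then*

$$\|x_n-x(t_n)\|\le C\exp(6\ell t_n)\,h^2\,\big(\|\dot c^*(0)\|+\Gamma_2+(L_g+\ell)\Gamma_1\big).$$

*Proof.* See Appendix A.4. $\square$

**Remark 2.** The value $c^*(0)$ is computable from $x_0$. Since $F_T=\dot x-F_R$, the quantities $\Gamma_j$ involve only time derivatives of the solution and of the reaction along it. Whenever these derivatives and $L_g+\ell$ are bounded uniformly in the mesh, so is the constant in Theorem 3. This includes time-dependent Dirichlet data. The corrections of Einkemmer and Ostermann (2015) and Bertoli and Vilmart (2020) must be constructed from boundary values, whereas (3) uses none.

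## 5. Worst-Case Examples

### 5.1 Necessity of the Stepsize Condition

**Proposition 2.** *There is an absolute constant $C_*$ with the following property. Whenever $h\omega\ge C_*$, there are $2\times2$ matrices $A,B\in\mathcal P(\omega)$ with positive definite symmetric parts for which the amplification matrix of Algorithm 1 has spectral radius greater than one.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. First take $A=0$, $hB=i\pi$ and $b=f=0$. Solving (2) and (3) gives

$$x_{r+1}=-x_r+\tfrac{2i}{\pi}\,hc_r,\qquad hc_{r+1}=\tfrac12(x_{r+1}-x_r).$$

The characteristic polynomial is $\lambda^2+a_1\lambda+a_0$, with $a_1=1-i/\pi$ and $a_0=i/\pi$. Its roots satisfy

$$\bar a_1a_0-a_1=\lambda_1(1-|\lambda_2|^2)+\lambda_2(1-|\lambda_1|^2).$$

If both roots were in the closed unit disk, the right side would have modulus at most

$$(|\lambda_1|+|\lambda_2|)(1-|\lambda_1\lambda_2|)\le1-|\lambda_1\lambda_2|^2\le1.$$

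The left side has real part $-1-\pi^{-2}$, so one root lies outside the disk.

By continuity, this persists for $hA=\varepsilon$ and $hB=\varepsilon+i\pi$, with some fixed $\varepsilon>0$. These matrices $A,B$ belong to $\mathcal P(\omega)$ once $h\omega\ge C_*:=\pi^2/\varepsilon$. $\square$

The example also shows that Assumption 2(b) cannot be weakened to monotonicity of $g$.

### 5.2 Optimality of the First-Order Bound

A *call* either evaluates $T$ or $R$, or solves one of the two equations in (2) over any interval, with any clock. A *linear-span method* chooses all arguments, initial values and shifts, as well as its output, from the span of $x_0$ and the results of earlier calls. This class includes the balanced schemes, compositions of any order, and extrapolation.

The following example adapts the chain construction of Arjevani and Shamir (2015).

**Proposition 3.** *For every $m\ge1$, there is a linear problem on $[0,1]$ with $\omega=\ell=0$ and $\dot c^*(0)=0$ on which every linear-span method with at most $m$ calls has error at least $(\Gamma_1+\Gamma_2)/(100m)$ at time $1$.*

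*Proof.* Let $p=2m$, and let $u_1,\dots,u_p$ be the coordinate vectors. Define $\Lambda_{\rm o}$ and $\Lambda_{\rm e}$ as the sums of $(u_j-u_{j+1})(u_j-u_{j+1})^\top$ over odd and even $j<p$, respectively. Set $\Lambda=\Lambda_{\rm o}+\Lambda_{\rm e}$ and take

$$x_0=0,\qquad T(t,x)=-K\Lambda_{\rm e}x+t^3u_1,\qquad R(t,x)=-K\Lambda_{\rm o}x.$$

Each matrix couples only disjoint pairs of adjacent coordinates, and $\Lambda_{\rm e}u_1=0$. By induction, the first $j$ calls return vectors in $\operatorname{span}(u_1,\dots,u_j)$. Hence the last $m$ coordinates of the output vanish.

With $u=u_1-\mathbf 1/p$, the exact solution is

$$x(t)=\frac{t^4}{4p}\mathbf 1+\int_0^t\exp(-sK\Lambda)\,(t-s)^3u\,ds.$$

Let $y\perp\mathbf 1$ solve $\Lambda y=u$, so that $y_j-y_{j+1}=1-j/p$. As $K\to\infty$, the integral multiplied by $K$ converges to $t^3y$ in $C^2[0,1]$. To see this, diagonalize $\Lambda$ on $\mathbf 1^\perp$ and note that $t^3$ and its first two derivatives vanish at zero.

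Consequently, $F_T\to t^3(u_1-\Lambda_{\rm e}y)$ and $F_R\to-t^3\Lambda_{\rm o}y$ in $C^2$. Both coefficient vectors have entries in $[-1,1]$. The limit of $\Gamma_1+\Gamma_2$ is therefore at most $8\sqrt{2m}$.

The norm of the last $m$ coordinates of $x(1)$ tends to $1/(8\sqrt m)$. Since $64\sqrt2<100$, the claim holds for large $K$. $\square$

Algorithm 1 takes $n$ steps with $3n+2$ calls, including the computation of $c^*(0)$. Thus Theorem 2 is optimal in this class up to a constant, and the dependence on $L_g$ in Theorem 3 cannot be removed.

## 6. Conclusion

Viewed as a gradient tracking method, rebalanced splitting admits a Lyapunov function that does not require the operators to commute. We used it to prove unconditional stability for symmetric dissipative systems, an optimal stiffness-independent error bound, and second-order accuracy without boundary corrections. The analysis assumes a constant stepsize and exact subflows. It covers stiff linear coupling and Lipschitz nonlinear coupling between species, but not coupling that is both stiff and nonlinear.

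## Appendix A. Proof of the Main Results

### A.1 Supporting Lemmas

In Lemmas 1–4, a substep is rescaled to $[0,1]$. We write $e_-=e(0)$, $e_+=e(1)$ and $\Delta=e_+-e_-$. The vector $w$ is constant.

We first compare the time average of a flow with its endpoint. Weighting the energy by time is a classical device for gradient flows (Brezis, 1973).

**Lemma 1 (Temporal average).** *Let $M\in\mathcal P(1/50)$ and $\dot e=-Me+w$. Set $\bar y=\int_0^1e\,ds-e_+$. Then, for all $v$,*

$$|\langle M\bar y,v\rangle|\le\tfrac23\|\Delta\|\,|v|_M.$$

*Proof.* Write $M=S+N$ with $S$ symmetric and $N$ skew. Let $y=e-e_+$. Then $y(0)=-\Delta$, $y(1)=0$, and $\dot y+My=w_1$ is constant. Set

$$I=\int_0^1s\|\dot y\|^2ds,\qquad J=\int_0^1|y|_M^2\,ds.$$

Integrating by parts and using $\ddot y=-M\dot y$ gives

$$\|\Delta\|^2=2\int_0^1s\,\frac{d}{ds}\langle\dot y,y\rangle\,ds=2I+J+2\int_0^1s\langle\dot y,Ny\rangle\,ds.$$

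The last term has modulus at most $2\sqrt{IJ/50}\le(2I+J)/10$. Therefore

$$(\sqrt I+\sqrt J)^2\le\tfrac32(2I+J)\le\tfrac53\|\Delta\|^2.\tag{4}$$

Next, work in an orthonormal eigenbasis of $S$, and put $\rho=-Ny$. A coordinate with eigenvalue $z>0$ satisfies $\dot y+zy=w_1+\rho$. Integrate this equation against the two probability densities $1$ and $\kappa(s)=z\exp(zs)/(\exp z-1)$, and subtract. This gives

$$z\bar y=-\beta(z)\Delta+\int_0^1(1-\kappa)\rho\,ds,\qquad\beta(z):=1-\kappa(0)\in(0,1).$$

Direct calculation yields

$$\int_0^1(1-\kappa)^2ds=\frac z2-\beta\le\frac z2,\qquad z\beta'=(1-\beta)(z-\beta).$$

In particular, $\beta\le\min\{1,z/2\}$, so $\beta^2/z$ tends to zero at both ends of $(0,\infty)$. At its maximum, $2z\beta'=\beta$, and hence

$$\frac{\beta^2}{z}=\frac{2\beta(1-\beta)}{3-2\beta}\le0.27.$$

The last inequality holds because $2\beta^2-2.54\beta+0.81$ has negative discriminant. Summing over coordinates with Minkowski's inequality, we obtain

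$$|\bar y|_M\le0.52\|\Delta\|+\tfrac1{\sqrt2}\|\rho\|_{L^2}\le0.52\|\Delta\|+\tfrac1{10}\sqrt J.$$

Finally, $\bar y=-\int_0^1s\dot y\,ds$ gives $\|\bar y\|\le\sqrt{I/2}$. Since $\langle M\bar y,v\rangle=\langle S\bar y,v\rangle-\langle\bar y,Nv\rangle$,

$$|\langle M\bar y,v\rangle|\le\Big(0.52\|\Delta\|+\tfrac1{10}(\sqrt I+\sqrt J)\Big)|v|_M.$$

By (4), the bracket is at most $0.65\|\Delta\|$. $\square$

This comparison gives energy inequalities that involve only the endpoints.

**Lemma 2 (Linear substep).** *In the setting of Lemma 1,*

$$\|e_+\|^2-\|e_-\|^2-2\langle w,e_+\rangle\le-\tfrac23\|\Delta\|^2-\tfrac23|e_+|_M^2,\tag{5}$$

$$\|e_+\|^2-\|e_-\|^2-2\langle w,2e_+-e_-\rangle\le\tfrac12|e_-|_M^2-\tfrac{21}{10}\|\Delta\|^2,\tag{6}$$

$$\|w\|^2\le4(1+\|M\|)\big(\|\Delta\|^2+|e_+|_M^2\big).\tag{7}$$

*Proof.* Integrating the equation gives

$$w=\Delta+Me_++M\bar y.\tag{8}$$

The left side of (5) therefore equals $-\|\Delta\|^2-2|e_+|_M^2-2\langle M\bar y,e_+\rangle$. Lemma 1 and the inequality $\frac43ab\le\frac13a^2+\frac43b^2$ give (5).

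Put $v=2e_+-e_-=e_++\Delta$. By (8), the left side of (6) equals

$$-3\|\Delta\|^2-2\langle Se_+,v\rangle-2\langle Ne_+,\Delta\rangle-2\langle M\bar y,v\rangle.$$

The last three terms satisfy

$$\begin{aligned}
2\langle Se_+,v\rangle&=2|e_+|_M^2+\tfrac12|v|_M^2-\tfrac12|e_-|_M^2,\\
2|\langle Ne_+,\Delta\rangle|&\le2|e_+|_M^2+\tfrac1{100}\|\Delta\|^2,\\
2|\langle M\bar y,v\rangle|&\le\tfrac12|v|_M^2+\tfrac89\|\Delta\|^2.
\end{aligned}$$

Since $3-\frac1{100}-\frac89>\frac{21}{10}$, (6) follows.

Testing (8) against unit vectors and using Lemma 1 gives $\|w\|\le(1+\|M\|^{1/2})(\|\Delta\|+|e_+|_M)$. This implies (7). $\square$

For nonlinear reactions, a sign argument takes the place of Lemma 1.

**Lemma 3 (Componentwise substep).** *Let $\dot e=-G(s)e+w$, where $G$ is continuous and diagonal with entries in $[0,\lambda]$. Then there is $P\ge0$ such that*

$$\|e_+\|^2-\|e_-\|^2-2\langle w,e_+\rangle\le-\tfrac12\|\Delta\|^2-P,\tag{9}$$

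$$\|w\|^2\le4\|\Delta\|^2+(2+\lambda)P.\tag{10}$$

*Proof.* It suffices to treat one coordinate. By symmetry, assume $w\ge0$. Then $e$ stays nonnegative once it is nonnegative. Set

$$m=\int_0^1Ge\,ds=w-\Delta,\qquad P=2\max\{me_+,0\}.$$

The left side of (9) equals $-\Delta^2-2me_+$, so (9) holds if $me_+\ge0$.

Otherwise, $e$ changes sign and $e_-<0<e_+$. After the first zero of $e$, we have $\dot e\le w$, so $e_+\le w$. Thus $-m=\Delta-w\le|e_-|$, and

$$-2me_+\le2|e_-|\,e_+\le\tfrac12\Delta^2.$$

This proves (9).

Inequality (10) is immediate if $w=0$. It also holds if $m\le w/2$, because then $w\le2\Delta$. Suppose $m>w/2>0$, and let $s_0$ be the first time at which $e\ge0$. If $s_0>0$, then

$$m\le\int_{s_0}^1Ge\,ds=(1-s_0)w-e_+\le(1-s_0)w,$$

so $s_0<1/2$. Hence $e\ge0$ on $[\frac12,1]$ in either case. Variation of constants gives

$$e_+\ge w\int_0^{1/2}\exp(-\lambda s)\,ds\ge\frac{w}{2+\lambda}.$$

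Therefore $w^2\le2m(2+\lambda)e_+=(2+\lambda)P$. $\square$

**Lemma 4 (Smoothing).** *Let $M\in\mathcal P(1/50)$ and $\dot e=-Me+\rho(s)$, with $\|\rho\|\le\bar\rho$. Then*

$$\|e_+\|^2+|e_+|_M^2\le(\|e_-\|+2\bar\rho)^2.$$

*Proof.* We have $\|e(s)\|\le\|e_-\|+s\bar\rho$ and

$$\frac d{ds}|e|_M^2=2\langle Se,-Se-Ne+\rho\rangle\le\tfrac12\|\rho-Ne\|^2\le\bar\rho^2+\tfrac1{50}|e|_M^2.$$

Hence $\frac d{ds}\big(\|e\|^2+s|e|_M^2\big)\le\bar\rho^2+2\bar\rho\|e\|$. Integration over $[0,1]$ completes the proof. $\square$

We now combine the three substeps. From here on, $h\omega\le1/50$ and $Z=hA/2$. Consider, on $[0,2]$, the error system

$$\begin{aligned}
e'&=-hAe+d+\rho(s)&&\text{on the outer intervals},\\
e'&=-G(s)e-d+\rho(s)+k(s)&&\text{on the middle interval},\\
d^+&=d+\tfrac12(\Delta_2-\Delta_1-\Delta_3)+q.
\end{aligned}\tag{11}$$

Here $e_0,e_1,e_2,e_3$ are the values of $e$ at $0,\frac12,\frac32,2$, and $\Delta_j=e_j-e_{j-1}$. In case (a), $G=hB$. In case (b), $G$ is continuous and diagonal, with entries between $0$ and $hL_g$. We require $\|k(s)\|\le h\ell\|e(s)\|$.

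For any two continuous paths $v$ and $\tilde v$ with difference $e$, the quantity $h(R(\sigma,v)-R(\sigma,\tilde v))$ has this form $-Ge+k$. Indeed, one takes $G=h\int_0^1\partial_xg(\sigma,\tilde v+\vartheta e)\,d\vartheta$.

**Lemma 5 (Dissipation over one step).** *If $\rho$, $k$ and $q$ vanish in (11), then*

$$\|(e_3,d^+)\|_h^2\le\|(e_0,d)\|_h^2-\frac{\mathcal D}{336},\qquad\|d\|^2\le16(1+hL)\mathcal D,\tag{12}$$

*where $L=\min\{\|A\|,L_g\}$ and*

$$\mathcal D=\sum_{j=1}^3\|\Delta_j\|^2+|e_3|_Z^2+P.$$

*In case (a), $P=\frac23|e_2|_{hB}^2$. In case (b), $P$ is given by Lemma 3.*

*Proof.* After rescaling, the outer substeps have $M=Z$ and $w=d/2$. The middle substep has $w=-d$. Apply (6) to the first substep, (5) or (9) to the second, and (5) to the third:

$$\begin{aligned}
\|e_1\|^2-\|e_0\|^2-\langle d,2e_1-e_0\rangle&\le\tfrac12|e_0|_Z^2-\tfrac{21}{10}\|\Delta_1\|^2,\\
\|e_2\|^2-\|e_1\|^2+2\langle d,e_2\rangle&\le-\tfrac12\|\Delta_2\|^2-P,\\
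\|e_3\|^2-\|e_2\|^2-\langle d,e_3\rangle&\le-\tfrac23\|\Delta_3\|^2-\tfrac23|e_3|_Z^2.
\end{aligned}$$

By the tracker update, the terms containing $d$ add up to

$$\langle d,\Delta_2-\Delta_1-\Delta_3\rangle=\|d^+\|^2-\|d\|^2-\|d^+-d\|^2.$$

Let $\Sigma=\frac{21}{10}\|\Delta_1\|^2+\frac12\|\Delta_2\|^2+\frac23\|\Delta_3\|^2$. The Cauchy–Schwarz inequality gives

$$\|d^+-d\|^2\le\tfrac14\big(\tfrac{10}{21}+2+\tfrac32\big)\Sigma=\tfrac{167}{168}\Sigma.$$

Since $\frac12|e|_Z^2=\frac h4|e|_A^2$, summing the three inequalities yields

$$\|(e_3,d^+)\|_h^2-\|(e_0,d)\|_h^2\le-\tfrac1{168}\Sigma-\tfrac16|e_3|_Z^2-P\le-\frac{\mathcal D}{336}.$$

For the second claim, (7) on the third substep gives the bound with $\|A\|$ in place of $L$. On the middle substep, (7) or (10) gives it with $L_g$. $\square$

**Lemma 6 (Perturbed step).** *Let $\bar\rho=\sup_s\|\rho(s)\|$. Every solution of (11) satisfies*

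$$\|(e_3,d^+)\|_h\le\exp(6h\ell)\big(\|(e_0,d)\|_h+6\bar\rho+\|q\|\big).$$

*Proof.* Let $E=\|(e_0,d)\|_h$ and $K=\int_{1/2}^{3/2}\|k\|\,ds$. Keeping $G$ fixed, write $e=\hat e+\check e$, where $\hat e$ solves the unperturbed system with data $(e_0,d)$. By Lemma 5, its output has norm at most $E$.

The remainder $\check e$ starts at zero and is driven by $\rho$ and $k$. All the homogeneous flows are nonexpansive, so

$$\|\check e_1\|\le\tfrac12\bar\rho,\qquad\|\check e_2\|\le\tfrac32\bar\rho+K,\qquad\|\check e_3\|\le2\bar\rho+K.$$

Lemma 4 gives $\|(\check e_3,0)\|_h\le\frac52\bar\rho+K$. The contribution of $\check e$ to $d^+$ is $\check e_2-\check e_1-\frac12\check e_3$, which has norm at most $3\bar\rho+\frac32K$. Thus

$$\|(e_3,d^+)\|_h\le E+6\bar\rho+3K+\|q\|.$$

On the middle interval,

$$\|e(s)\|\le\|e_0\|+\tfrac32(\|d\|+\bar\rho)+\int_{1/2}^s\|k\|\le2(E+\bar\rho)+\int_{1/2}^s\|k\|.$$

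Gronwall's inequality gives $K\le2(\exp(h\ell)-1)(E+\bar\rho)$. The claim follows from $1+6(a-1)\le a^6$ for $a\ge1$. $\square$

### A.2 Proof of Theorem 1

The difference of two runs solves (11) with $d=h(c_r-\tilde c_r)$, $\rho=0$ and $q=0$. Part 1 follows from Lemma 6.

If $\ell=0$, then $k=0$ and Lemma 5 applies. In part 2, $\mathcal D=0$ forces $e_0=e_1=e_2=e_3$ and $|e_0|_A=|e_0|_B=0$. Hence $e_0=0$, and (12) gives $d=0$. The linear one-step map therefore strictly decreases the norm of every nonzero vector. By compactness, its operator norm is less than one.

In part 3, we have $\|e_3\|^2\le2\mathcal D/(h\mu)$ and $\|d^+\|^2\le2\|d\|^2+\frac32\mathcal D$. Together with (12), these give

$$V_{r+1}\le\Big(\frac2{h\mu}+34(1+hL)\Big)\mathcal D\le\frac{36\cdot336\,(V_r-V_{r+1})}{\min\{h\mu,\ (1+hL)^{-1}\}}.$$

Rearranging proves the claim. $\square$

### A.3 Proof of Theorem 2

Let $\gamma_{j,r}$ be the contribution of $[t_r,t_{r+1}]$ to $\Gamma_j$. On this step, define

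$$\zeta(s)=h\big(c^*(\sigma(s))-c^*(t_r)\big),\qquad w_r=\zeta(2),\qquad q_r=\frac12\int_{t_r}^{t_{r+1}}\psi(t)\dot x(t)\,dt.$$

Here $\psi=1$ on the middle half of $[t_r,t_{r+1}]$ and $\psi=-1$ on its two outer quarters.

Set $e=v-v^*$, $d=h(c_r-c^*(t_r))$ and $d^+=h(c_{r+1}-c^*(t_{r+1}))$. By Proposition 1, these solve (11) with $q=q_r-w_r$. The forcing is $\rho=-\zeta$ on the outer intervals and $\rho=\zeta$ on the middle interval.

We have $\|\zeta(s)\|\le h\gamma_{1,r}/2$. Since $\psi$ has mean zero, also $\|q_r\|\le h\gamma_{1,r}/2$. Therefore

$$6\bar\rho+\|q\|\le4h\gamma_{1,r}.$$

The initial norm is $h\|c_0-c^*(0)\|$. Applying Lemma 6 for $r=0,\dots,n-1$ proves the theorem. $\square$

### A.4 Proof of Theorem 3

We absorb the leading local error into a periodic corrector, following the error decomposition technique in Hundsdorfer and Verwer (2003).

**Lemma 7 (Periodic corrector).** *There is a continuous matrix function $H$ on $[0,2]$, with $H(2)=H(0)$, such that for every $w$ the path $\eta=Hw$ satisfies*

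$$\eta'=-hA\eta-\tfrac{1+s}2w\quad\text{(outer intervals)},\qquad\eta'=\tfrac{1+s}2w\quad\text{(middle interval)}.$$

*Moreover, $\sup_s\|\eta(s)\|+|\eta(0)|_Z\le C\|w\|$.*

*Proof.* Define

$$\phi_j(z)=\frac18\int_0^1\exp(-(1-\tau)z)(j+\tau)\,d\tau.$$

The increment of $\eta$ over the middle interval is $w$. Variation of constants therefore gives

$$\eta(2)=\exp(-2Z)\eta(0)+\exp(-Z)\big(w-\phi_2(Z)w\big)-\phi_5(Z)w.$$

Thus $\eta(2)=\eta(0)$ if we choose $\eta(0)=\chi(Z)w$, where

$$\chi(z)=\frac{\exp(-z)(1-\phi_2(z))-\phi_5(z)}{1-\exp(-2z)}.$$

The singularity at zero is removable, because $\phi_2(0)=5/16$ and $\phi_5(0)=11/16$. The other zeros of the denominator lie outside

$$\Pi=\{z\in\mathbb C:\ (\operatorname{Im}z)^2\le\operatorname{Re}z\}.$$

Hence $\chi$ is holomorphic near $\Pi$. It is bounded on the compact part of $\Pi$ where $\operatorname{Re}z\le1$. It is also bounded for $\operatorname{Re}z\ge1$, where $|\phi_j(z)|\le\phi_j(0)$.

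Since $Z\in\mathcal P(1)$, its numerical range $W(Z)$ lies in $\Pi$. Crouzeix and Palencia (2017) proved that

$$\|\chi(Z)\|\le(1+\sqrt2)\sup_{W(Z)}|\chi|$$

for every square matrix $Z$ and every $\chi$ holomorphic near $W(Z)$. Therefore $\|\eta(0)\|\le C\|w\|$. Nonexpansiveness of the flows then bounds $\eta$ on $[0,2]$. Lemma 4 on the last substep bounds $|\eta(2)|_Z=|\eta(0)|_Z$. $\square$

Keep the notation of Appendix A.3. On step $r$, put $\eta=Hw_r$ and define

$$\tilde e=e-\eta,\qquad\tilde d=d+\tfrac12w_r,\qquad\tilde d^+=d^++\tfrac12w_r.$$

The middle increment of $\eta$ is $w_r$, and its outer increments sum to $-w_r$. Compare the reaction at $v$ and at $v^*+\eta$ to define $G$ and $k$. The new variables then solve (11) with $q=q_r$ and

$$\rho=\begin{cases}-\zeta+\frac s2w_r&\text{on the outer intervals},\\[2pt] \zeta-\frac s2w_r+h\big(R(\sigma,v^*+\eta)-R(\sigma,v^*)\big)&\text{on the middle interval}.\end{cases}$$

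The function $\zeta-\frac s2w_r$ is a linear interpolation error, with norm at most $h^2\gamma_{2,r}$. Since $\psi$ is orthogonal to affine functions, $\|q_r\|\le h^2\gamma_{2,r}$. Lemma 7 and $\|w_r\|\le h\gamma_{1,r}$ now give

$$6\bar\rho+\|q\|\le Ch^2\big(\gamma_{2,r}+(L_g+\ell)\gamma_{1,r}\big).$$

Set $w_n=w_{n-1}$, and for $0\le r\le n$ let

$$E_r=\big\|\big(x_r-x(t_r)-H(0)w_r,\ \ h(c_r-c^*(t_r))+\tfrac12w_r\big)\big\|_h.$$

By Lemmas 6 and 7,

$$E_{r+1}\le\exp(6h\ell)\Big(E_r+Ch^2\big(\gamma_{2,r}+(L_g+\ell)\gamma_{1,r}\big)\Big)+C\|w_{r+1}-w_r\|.$$

The definition of $w_r$ gives

$$\sum_{r<n}\|w_{r+1}-w_r\|\le2h^2\Gamma_2,\qquad\max_r\|w_r\|\le h^2\big(\|\dot c^*(0)\|+\Gamma_2\big).$$

Finally, $E_0\le C\|w_0\|$ and $\|x_n-x(t_n)\|\le E_n+C\|w_n\|$. Iterating the recursion proves the theorem. $\square$
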